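# Strong consistency for the partial martingale difference-angle divergence under a first moment and strong mixing of arbitrary rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bian and Zhang proved that their estimator of the partial martingale difference-angle divergence is strongly consistent for independent Hilbert-valued observations, under smoothness, moment, small-ball and entropy conditions. We change the smoothing weights and remove all of these conditions except integrability of the response. The resulting estimator converges almost surely for every stationary strongly mixing sequence, however slowly its mixing coefficients decay, and its tuning does not depend on the process. Two converses are given. With $K_n\to\infty$ equal dyadic cells on the unit interval, consistency over this class holds if and only if $\limsup\log K_n/\log n<1$. If strong mixing is weakened to ergodicity, no estimator is consistent over the whole class.

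**Keywords:** partial conditional mean independence; functional time series; universal consistency; strong mixing; strong law of large numbers

## 1. Introduction

Let $X$, $Y$ and $Z$ take values in real separable Hilbert spaces $\mathcal X$, $\mathcal Y$ and $\mathcal Z$, with $\mathbb E\|Y\|<\infty$. Partial conditional mean independence is the hypothesis

$$H_0:\ \mathbb E(Y\mid X,Z)=\mathbb E(Y\mid Z)\quad\text{almost surely},\tag{1.1}$$

and $H_1$ denotes its negation. When $X$ and $Z$ consist of lagged values of a time series, (1.1) is a form of Granger non-causality in mean.

In the absence of $Z$, departures from (1.1) are measured by the martingale difference divergence [2] and its functional version [3]. A partial version for vectors appears in [4]. Bian and Zhang [1] introduced the partial martingale difference-angle divergence (pMDAD), which vanishes exactly under $H_0$, and estimated it from Nadaraya–Watson residuals. Their main result [1, Theorem 2] is almost sure convergence for i.i.d. data. It requires a Hölder regression function, conditional moments of $Y$ of all orders, bounded support for $Z$, small-ball probabilities of a common order, and entropy bounds tied to the bandwidth. Null limits for related statistics are obtained in [5, 6], for i.i.d. data and mainly finite-dimensional $Z$, under smoothness or approximation conditions.

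For independent data, consistency without regularity conditions is well understood. Examples are Euclidean regression [7], a coefficient of conditional dependence [8], and Voronoi partition rules in separable metric spaces [9].

Dependence is a more serious obstacle. No density or regression estimator is consistent for all ergodic processes [10, 11]. The results under strong mixing that we know of either prescribe a mixing rate or let the tuning sequence depend on the unknown process; see [12, 13]. Under the stronger condition of absolute regularity, uniform laws of large numbers carry over from the i.i.d. case without a rate [14]. However, the approximation by independent variables that is available in that setting has no dimension-free analogue under strong mixing [15].

We show that a single estimator of pMDAD is strongly consistent for all stationary strongly mixing sequences with $\mathbb E\|Y\|<\infty$. It is the V-statistic of [1] with different smoothing weights, and Remark 2 explains why the weights are changed. The main new ingredient is a strong law for vectors of growing dimension that needs no mixing rate. We also prove that the permitted number of cells is optimal, and that ergodicity cannot replace strong mixing.

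Section 2 recalls pMDAD. Section 3 defines the estimator and states the theorems. Section 4 gives tuning choices that work for every distribution, and Section 5 concludes. The proofs are in the Appendix.

## 2. Partial martingale difference-angle divergence

Put $m(Z)=\mathbb E(Y\mid Z)$ and $U=Y-m(Z)$. Fix nondegenerate centered Gaussian measures $\nu_X,\nu_Z$ on $\mathcal X,\mathcal Z$, with covariance operators $Q_X,Q_Z$, and let

$$\theta(x,x',z,z')=\arcsin\frac{1+\langle Q_Xx,x'\rangle+\langle Q_Zz,z'\rangle}{\sqrt{1+\langle Q_Xx,x\rangle+\langle Q_Zz,z\rangle}\sqrt{1+\langle Q_Xx',x'\rangle+\langle Q_Zz',z'\rangle}}.$$

**Definition 1** ([1]). *With $(X',U',Z')$ an independent copy of $(X,U,Z)$,*

$$\mathrm{pMDAD}=\mathrm{pMDAD}(Y\mid X,Z)=\mathbb E[\langle U,U'\rangle\,\theta(X,X',Z,Z')].$$

Let $\varphi(x,z)\in L^2(N(0,1)\otimes\nu_X\otimes\nu_Z)$ be the function

$$(s,x^*,z^*)\mapsto\sqrt{\pi/2}\ \operatorname{sign}(s-\langle x,x^*\rangle-\langle z,z^*\rangle).$$

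Centered jointly Gaussian variables $G,G'$ with correlation $\rho$ satisfy $\mathbb E[\operatorname{sign}G\operatorname{sign}G']=(2/\pi)\arcsin\rho$. Hence $\theta(x,x',z,z')=\langle\varphi(x,z),\varphi(x',z')\rangle$. In particular, $\varphi$ is continuous, $\|\varphi\|^2=\pi/2$, and

$$\mathrm{pMDAD}=\|\mathbb E[U\otimes\varphi(X,Z)]\|^2.\tag{2.1}$$

**Proposition 1** ([1, Proposition 1]). *The divergence is nonnegative, and it is zero if and only if $H_0$ holds.*

Our counterexamples use one special case. If $X=Y$ is a uniform random sign independent of $Z$, then

$$\mathrm{pMDAD}=\tfrac12\,\mathbb E[\theta(1,1,Z,Z')-\theta(1,-1,Z,Z')]>0.\tag{2.2}$$

## 3. Empirical estimator of pMDAD and its asymptotic properties

Let $\xi_t=(X_t,Y_t,Z_t)$, $t\in\mathbb Z$, be strictly stationary with the marginal law of $(X,Y,Z)$. We observe $\xi_1,\dots,\xi_n$, and write $P_nf=n^{-1}\sum_{i=1}^nf(\xi_i)$ and $Pf=\mathbb Ef(\xi_1)$.

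For $\sigma$-fields $\mathcal A,\mathcal B$, put

$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

The sequence is *strongly mixing* if $\alpha(q):=\alpha(\sigma(\xi_t:t\le0),\sigma(\xi_t:t\ge q))\to0$ as $q\to\infty$. Such a sequence is ergodic.

A *partition of unity of size $K$* is a vector $\chi=(\chi_1,\dots,\chi_K)$ of nonnegative Borel functions on $\mathcal Z$ with sum one, together with anchor points $z_1,\dots,z_K\in\mathcal Z$. Define

$$w_{ij}=\sum_{k=1}^K\frac{\chi_k(Z_i)\chi_k(Z_j)}{\sum_{l=1}^n\chi_k(Z_l)},\qquad \hat m_i=\sum_{j=1}^nw_{ij}Y_j,\qquad \hat U_i=Y_i-\hat m_i,$$

with $0/0=0$. The matrix $W=(w_{ij})$ is symmetric and stochastic; it is the anchor graph matrix of [16]. When the $\chi_k$ are indicators, $\hat m_i$ is a cell average. The estimator is

$$\mathrm{pMDAD}_n(\chi)=\frac1{n^2}\sum_{i,j=1}^n\langle\hat U_i,\hat U_j\rangle\,\theta(X_i,X_j,Z_i,Z_j)=\Big\|\frac1n\sum_{i=1}^n\hat U_i\otimes\varphi(X_i,Z_i)\Big\|^2.\tag{3.1}$$

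To allow data-driven tuning, let $\mathcal F_n$ be a nonempty deterministic family of partitions of unity. Put

$$\delta_\chi(z)=\sum_k\chi_k(z)\min(1,\|z-z_k\|).$$

We use two conditions.

(B1) $\max_{\chi\in\mathcal F_n}\mathbb E\,\delta_\chi(Z)\to0$.

(B2) There are $\tau\in(0,1)$ and $C<\infty$ such that, for all large $n$, the family $\mathcal F_n$ has at most $n^C$ members, each of size at most $n^{1-\tau}$.

These conditions concern only the choice of smoother. Section 4 gives one sequence $\mathcal F_n$ that satisfies them for every law of $Z$.

**Theorem 2.** *Let $(\xi_t)$ be stationary and strongly mixing, with $\mathbb E\|Y\|<\infty$. Under (B1) and (B2),*

$$\max_{\chi\in\mathcal F_n}\big|\mathrm{pMDAD}_n(\chi)-\mathrm{pMDAD}\big|\longrightarrow0\quad\text{almost surely}.$$

The moment condition is the one needed to formulate (1.1). Together with Proposition 1, the theorem immediately gives an almost sure counterpart of [1, Theorem 3].

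**Corollary 3.** *Under the conditions of Theorem 2 and $H_1$, we have $n\cdot\mathrm{pMDAD}_n(\hat\chi_n)\to\infty$ almost surely, for any data-dependent choice $\hat\chi_n\in\mathcal F_n$.*

Without a mixing rate, deviation probabilities need not be summable, so the usual Borel–Cantelli proof is unavailable. The following strong law takes its place.

**Theorem 4.** *Let $(\xi_t)$ be stationary and strongly mixing in any measurable space, and fix $\tau\in(0,1)$ and $C<\infty$. For all large $n$, let $\mathcal V_n$ be a nonempty deterministic family of at most $n^C$ measurable maps $v=(v_1,\dots,v_K)$ with $K\le n^{1-\tau}$, $v_k\ge0$ and $\sum_kv_k\le1$. Then*

$$\max_{v\in\mathcal V_n}\|P_nv-Pv\|_1\longrightarrow0\quad\text{almost surely}.$$

**Remark 1.** For i.i.d. data, $\mathbb E\|P_nv-Pv\|_1\le\sqrt{K/n}$. By the bounded differences inequality, this norm exceeds its mean by $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. Thus, in the i.i.d. case, Theorems 2 and 4 hold with any $o(n)$ sequence in place of $n^{1-\tau}$.

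Under strong mixing that relaxation is false, even when the marginal law is fixed.

**Theorem 5.** *Let $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R$, and let $K_n\to\infty$ be powers of two. Let $\chi^{(n)}$ consist of the indicators of the $K_n$ equal half-open subintervals of $[0,1)$, with midpoints as anchors and the outer cells extended to cover $\mathbb R$. The following are equivalent.*

*(i) $\limsup_n\log K_n/\log n<1$.*

*(ii) $\mathrm{pMDAD}_n(\chi^{(n)})\to\mathrm{pMDAD}$ almost surely for every stationary strongly mixing sequence with $Z\in[0,1)$ and $\mathbb E|Y|<\infty$.*

*(iii) This convergence holds in probability for every stationary strongly mixing sequence in which $Z$ is uniform on $[0,1)$ and $X=Y$ is a uniform sign independent of $Z$.*

The last theorem applies to all estimators. Call $(\xi_t)$ a *causal Bernoulli shift* if $\xi_t=F(\epsilon_t,\epsilon_{t-1},\dots)$ for a measurable $F$ and i.i.d. variables $\epsilon_t$. Such sequences are stationary and ergodic.

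**Theorem 6.** *No sequence of estimators converges in probability to $\mathrm{pMDAD}$ for every causal Bernoulli shift that is a Markov chain with $X=Y\in\{-1,1\}$ and $Z\in[0,1]$.*

**Remark 2.** The weights of [1] can fail even for i.i.d. data and bounded $Y$. Preiss [17] constructed a Gaussian measure $\mu$ on a Hilbert space and a Borel set $M$ with $\mu(M)<1$ that has density one $\mu$-almost everywhere. See [18] for the spectral condition behind such examples.

Take $Z\sim\mu$, $X=0$ and $Y=I(Z\notin M)$, so that $\mathrm{pMDAD}=0$. Let the kernel $g$ be nonincreasing and supported on $[0,1]$, with $g(1)>0$. Let $B$ be the closed ball about $Z_1$ whose radius is the bandwidth $h_n\to0$, and suppose $n\mu(B)\to\infty$ in probability. The Nadaraya–Watson fit at $Z_1$ lies in $[0,1]$, and its conditional mean given $Z_1$ is at most

$$\frac{g(0)}{g(1)}\Big\{\frac1{n\mu(B)}+\frac{\mu(B\setminus M)}{\mu(B)}\Big\}.$$

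The fit therefore tends to zero in mean, and the statistic tends in probability to $\|\mathbb E[Y\varphi(0,Z)]\|^2$. This limit is positive, because $\mathbb E[Y\operatorname{sign}(s-\langle Z,z^*\rangle)]\to\mathbb EY>0$ as $s\to\infty$, for every $z^*$.

## 4. Implementation

Fix a dense sequence $z_1,z_2,\dots$ in $\mathcal Z$. For $K\ge1$ and $h>0$, put

$$\chi_k^{K,h}(z)=\frac{\exp(-\|z-z_k\|^2/h)}{\sum_{l=1}^K\exp(-\|z-z_l\|^2/h)},\qquad k\le K.$$

This uses the Gaussian kernel of the simulations in [1]. For $n\ge3$, let $\mathcal F_n$ consist of all $\chi^{K,h}$ with $n^{1/4}\le K\le n^{3/4}$ and $h$ in a deterministic grid of at most $n$ points of $(0,(\log n)^{-2}]$. Then (B2) holds.

To check (B1), let $r_K(z)=\min_{k\le K}\|z-z_k\|$, which decreases to zero for every $z$. For $\chi=\chi^{K,h}$,

$$\sum_k\chi_k(z)\|z-z_k\|^2=-h\log\sum_le^{-\|z-z_l\|^2/h}-h\sum_k\chi_k(z)\log\chi_k(z)\le r_K(z)^2+h\log K.$$

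Thus $\delta_\chi\le\min\{1,\,r_K+\sqrt{h\log K}\}$. Dominated convergence gives (B1) for every law of $Z$.

**Algorithm 1.** Estimation of pMDAD.

1. Compute $W$ and the residuals $\hat U_i$ for each $\chi\in\mathcal F_n$.
2. Select $\hat\chi_n$ by any rule. One option is to minimize the generalized cross-validation score $n^{-1}\sum_i\|\hat U_i\|^2/(1-\operatorname{tr}W/n)^2$, which is well defined because $\operatorname{tr}W\le K<n$.
3. Return $\mathrm{pMDAD}_n(\hat\chi_n)$.

By Theorem 2, the output is strongly consistent for every stationary strongly mixing sequence with integrable response.

## 5. Conclusions

A first moment and strong mixing suffice to estimate pMDAD consistently in separable Hilbert spaces, with no knowledge of the mixing rate. The cost of dependence is that the admissible number of cells drops from $o(n)$ to $n^{1-\tau}$. Ergodicity alone is insufficient for any method.

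These results concern estimation. They give no convergence rate and do not calibrate a test under $H_0$. For the limits of assumption-free testing of conditional independence, see [19, 20].

## Appendix

### Proof of Theorem 2

We combine Theorem 4, proved below, with an approximation argument in the manner of Stone [7]. For $y\in\mathcal Y^n$, write $\|y\|_n=n^{-1}\sum_i\|y_i\|$, and identify a function with its vector of sample values. Since $(Wf)_i=\sum_k\chi_k(Z_i)P_n(\chi_kf)/P_n\chi_k$, we have

$$\|Wf\|_n\le\sum_k\|P_n(\chi_kf)\|\le\|f\|_n.\tag{A.1}$$

By (2.1) and (3.1),

$$\big|\sqrt{\mathrm{pMDAD}_n(\chi)}-\sqrt{\mathrm{pMDAD}}\big|\le\|(P_n-P)(U\otimes\varphi)\|+\sqrt{\pi/2}\,\big(\|WU\|_n+\|Wm-m\|_n\big).$$

The first term does not depend on $\chi$. It tends to zero almost surely by the ergodic theorem, which extends to integrable Hilbert-valued functions by approximation with simple functions. Fix $\varepsilon>0$.

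**Step 1: The noise term.** Choose a simple function $U^\circ=\sum_{s=1}^Sy_sI_{E_s}$ of $\xi$ with $P\|U-U^\circ\|\le\varepsilon$. Since $P(\chi_kU)=0$, (A.1) gives

$$\|WU\|_n\le\sum_{s=1}^S\|y_s\|\sum_k|(P_n-P)(\chi_kI_{E_s})|+(P_n+P)\|U-U^\circ\|.$$

Apply Theorem 4 to the maps $(\chi_kI_{E_s})_k$, $\chi\in\mathcal F_n$, and the ergodic theorem to the last term. This yields $\limsup_n\max_\chi\|WU\|_n\le2\varepsilon$ almost surely.

**Step 2: The bias term.** Bounded Lipschitz maps are dense in the $\mathcal Y$-valued $L^1$ space of the law of $Z$. Choose $m^\circ$ and $L$ with $P\|m-m^\circ\|\le\varepsilon$ and $\|m^\circ(z)-m^\circ(z')\|\le L\min(1,\|z-z'\|)$. Use (A.1) for $m-m^\circ$. For $m^\circ$, use the triangle inequality through $z_k$ in the $k$th summand of $w_{ij}$. We obtain

$$\|Wm-m\|_n\le2P_n\|m-m^\circ\|+2LP_n\delta_\chi.$$

Theorem 4 with $K=1$, together with (B1), gives $\max_\chi P_n\delta_\chi\to0$ almost surely. Hence $\limsup_n\max_\chi\|Wm-m\|_n\le2\varepsilon$ almost surely. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

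### Three lemmas

We use the covariance inequality of Dehling and Philipp [21]. If $f,g$ are bounded Hilbert-valued variables, measurable for $\mathcal A,\mathcal B$ respectively, then

$$|\mathbb E\langle f,g\rangle-\langle\mathbb Ef,\mathbb Eg\rangle|\le10\,\alpha(\mathcal A,\mathcal B)\,\|f\|_\infty\|g\|_\infty.\tag{A.2}$$

Its constant does not depend on the dimension. Comparing a block with its two halves, as we do below, is a classical device for mixing sequences; see [22].

**Lemma A.1.** *Let $u,u'$ be random vectors with nonnegative coordinates and $\|u\|_1,\|u'\|_1\le1$. Suppose that $\alpha(\sigma(u),\sigma(u'))\le a$ and that $\mathbb P(u_k>0)\le\eta$ for every $k$. Then*

$$\mathbb E\sum_k\sqrt{u_ku'_k}\le\sqrt\eta+10a.$$

*Proof.* The vectors $(\sqrt{u_k})_k$ and $(\sqrt{u'_k})_k$ lie in the Euclidean unit ball. By the Cauchy–Schwarz inequality, $\sum_k(\mathbb E\sqrt{u_k})^2\le\eta\sum_k\mathbb Eu_k\le\eta$. Now apply (A.2). ∎

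For a stationary vector sequence $(V_i)$, let $A_r$ be the average of $V_1,\dots,V_{2^r}$, and let $A'_r$ be the average of the next $2^r$ terms. Then $A_{r+1}=(A_r+A'_r)/2$. Consequently, $\mathbb EF(A_r)$ is nonincreasing in $r$ for every convex $F$.

**Lemma A.2.** *Let $(\xi_t)$ be stationary and strongly mixing, and let $\tau\in(0,1)$. Then $\mathbb E\|P_nv-Pv\|_1\to0$, uniformly over measurable maps $v=(v_1,\dots,v_K)$ with $K\le n^{1-\tau}$, $v_k\ge0$ and $\sum_kv_k\le1$.*

*Proof.* Fix positive integers $q,L,M$. Put $a=\alpha(q)$, $V_i=v(\xi_{qi})$ and $\nu_k=Pv_k+1/K$, so that $\sum_k\nu_k\le2$. Let

$$J=\lceil(1-\tau)\log_2n\rceil,\qquad R=\lfloor(1-\tau/2)\log_2n\rfloor,$$

with $n$ large enough that $R\ge J$. Define

$$\Phi_r(s)=\mathbb E\sum_k(A_{r,k}-s\nu_k)_+.$$

This is nonincreasing in $r$ and vanishes for $s\ge K$.

**Step 1: A deterministic bound.** For $x,y\ge0$ and $t>0$, let

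$$e_t(x,y)=(x+y-t)_+-(x-t)_+-(y-t)_+.$$

Then $0\le e_t(x,y)\le\min(x,y,t)$, and $e_t(x,y)=0$ if $t\ge x+y$. We claim that for $b>0$,

$$\sum_{i\ge1}e_{2^ib}(x,y)\le4\sqrt{xy}\,\{I(x>b)+I(y>b)\}.\tag{A.3}$$

It suffices to treat $0<y\le x$. All terms vanish if $x\le b$. The terms with $2^ib\le y$ sum to at most $2y$. There are at most $2+\log_2(x/y)$ terms with $y<2^ib<2x$, each at most $y$, and the remaining terms vanish. The claim follows because $4+\log_2w\le4\sqrt w$ for $w\ge1$.

**Step 2: The mass above level $M$.** For $i\ge1$,

$$\Delta_{r,i}:=\Phi_{r+1}(2^{i-1}M)-\Phi_r(2^iM)=\tfrac12\,\mathbb E\sum_ke_{2^iM\nu_k}(A_{r,k},A'_{r,k})\ge0.$$

Markov's inequality gives $\mathbb P(A_{r,k}>M\nu_k)\le1/M$. Use (A.3), and apply Lemma A.1 to $u_k=A_{r,k}I(A_{r,k}>M\nu_k)$ and $u'=A'_r$. Apply it again with the two halves exchanged. This gives

$$\sum_{i\ge1}\Delta_{r,i}\le4(M^{-1/2}+10a)\quad\text{for every }r.$$

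Since $2^JM\ge K$, telescoping gives $\Phi_d(M)=\sum_{i=1}^J\Delta_{d-i,i}$ for $J\le d\le R$. As $d$ and $i$ vary, the pairs $(d-i,i)$ are distinct and satisfy $0\le d-i<R$. Summing over $d$ and using $\Phi_R\le\Phi_d$, we get

$$\Phi_R(M)\le\frac{4R}{R-J+1}\,(M^{-1/2}+10a).\tag{A.4}$$

**Step 3: The truncated part.** The vector with coordinates $\min(A_{R,k},M\nu_k)/\sqrt{\nu_k}$ has squared Euclidean norm at most $M$. By (A.2), its average over $L$ consecutive blocks has total variance at most $M(1/L+10a)$. The Cauchy–Schwarz inequality and $\sum_k\nu_k\le2$ then give

$$\mathbb E\Big\|\frac1{L2^R}\sum_{i=1}^{L2^R}V_i-Pv\Big\|_1\le2\Phi_R(M)+\sqrt{2M(1/L+10a)}.$$

Apart from fewer than $qL2^R=o(n)$ indices, the set $\{1,\dots,n\}$ splits into arithmetic progressions of step $q$ and length $L2^R$. Therefore, by (A.4),

$$\limsup_n\,\sup_v\mathbb E\|P_nv-Pv\|_1\le\frac{16}\tau\{M^{-1/2}+10\alpha(q)\}+\sqrt{2M\{1/L+10\alpha(q)\}}.$$

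Let $q,L\to\infty$, and then $M\to\infty$. ∎

**Lemma A.3.** *Let $(V_i)$ be stationary in $[0,1]^N$, where $N\le e^{CR}$ for some $C>0$ and some integer $R\ge1$. Suppose that its mixing coefficient at lag one is at most $a$, and that $\mathbb EV_{1,k}\le a$ for all $k$. Then, for every $\varepsilon>0$,*

$$\mathbb E\max_kA_{R,k}\le4\varepsilon+e^{C/\varepsilon^2}\big(\sqrt{a/\varepsilon}+10a+e^{-CR/2}\big).$$

*Proof.* Put $\lambda=CR/\varepsilon$, $\Psi(x)=\log\sum_ke^{\lambda x_k}$ and $g_k(x)=e^{\lambda x_k-\Psi(x)}$. Then

$$c_r:=\sum_k\sqrt{g_k(A_r)g_k(A'_r)}=\exp\big\{\Psi(A_{r+1})-\tfrac12\Psi(A_r)-\tfrac12\Psi(A'_r)\big\}\in(0,1].$$

On $[0,1]^N$ we have $\log N\le\Psi\le\log N+\lambda$. Hence

$$\sum_{r=0}^{R-1}\mathbb E\log(1/c_r)=\mathbb E\Psi(A_0)-\mathbb E\Psi(A_R)\le\lambda.$$

Choose $r<R$ with $\mathbb E\log(1/c_r)\le C/\varepsilon$. By Markov's inequality, $\mathbb P(c_r<e^{-C/\varepsilon^2})\le\varepsilon$.

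Let $u_k=g_k(A_r)I(A_{r,k}>\varepsilon)$, so that $\mathbb P(u_k>0)\le a/\varepsilon$. On the event $E=\{\max_kA_{r,k}>3\varepsilon\}$, the weights $g_k(A_r)$ with $A_{r,k}\le\varepsilon$ sum to at most $Ne^{-2\lambda\varepsilon}\le e^{-CR}$. Thus, on $E$,

$$c_r\le\sum_k\sqrt{u_kg_k(A'_r)}+e^{-CR/2}.$$

Lemma A.1 and Markov's inequality give

$$\mathbb P(E)\le\varepsilon+e^{C/\varepsilon^2}\big(\sqrt{a/\varepsilon}+10a+e^{-CR/2}\big).$$

Finally, convexity gives $\mathbb E\max_kA_{R,k}\le\mathbb E\max_kA_{r,k}\le3\varepsilon+\mathbb P(E)$. ∎

### Proof of Theorem 4

Work on path space, with shift $T$. Put $\kappa=\tau^2/4$ and $s_j=(1+\tau)^j$. For large $j$, define

$$I_j=\{n:2^{s_j}\le n<2^{s_{j+1}}\},\qquad \ell_j=\lceil2^{(1-3\kappa)s_j}\rceil,\qquad R_j=\lfloor\kappa s_j\rfloor,\qquad L_j=2^{R_j+1}\ell_j.$$

Let $\mathcal W_j=\bigcup_{n\in I_j}\mathcal V_n$. Each of its members has dimension at most $2^{(1-4\kappa)s_j}\le\ell_j^{1-\kappa}$. Also, $|\mathcal W_j|\le e^{C'R_j}$ for a constant $C'$.

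**Step 1: One statistic for all $n\in I_j$.** For $v\in\mathcal W_j$, let $f_{j,v}=\frac12\|P_{\ell_j}v-Pv\|_1\in[0,1]$. By Lemma A.2, $\max_v\mathbb Ef_{j,v}\to0$. Define

$$G_j=\max_{v\in\mathcal W_j}\ 2^{-R_j}\sum_{i=0}^{2^{R_j}-1}f_{j,v}\circ T^{2\ell_ji}.$$

This is a $[0,1]$-valued function of $\xi_1,\dots,\xi_{L_j}$. The vectors $(f_{j,v}\circ T^{2\ell_ji})_{v\in\mathcal W_j}$, $i\in\mathbb Z$, form a stationary sequence whose lag-one mixing coefficient is at most $\alpha(\ell_j)\to0$. Apply Lemma A.3, and let first $j\to\infty$ and then $\varepsilon\to0$. We obtain $\mathbb EG_j\to0$.

**Step 2: A scale at which past and future agree.** Let

$$B_{j,r}=2^{-r}\sum_{i=0}^{2^r-1}G_j\circ T^{2L_ji},\qquad B^-_{j,r}=2^{-r}\sum_{i=-2^r}^{-1}G_j\circ T^{2L_ji}.$$

The first depends only on times $t\ge1$, and the second only on times $t\le-L_j$. By stationarity,

$$\mathbb E(B_{j,r}-B^-_{j,r})^2=4(\mathbb EB_{j,r}^2-\mathbb EB_{j,r+1}^2).$$

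These quantities sum over $r$ to at most $4$. So there is a deterministic $r_j<R_j$ for which $B_j=B_{j,r_j}$ and $B_j^-=B^-_{j,r_j}$ satisfy

$$\mathbb E|B_j-B_j^-|\le2R_j^{-1/2}.$$

The right side is summable in $j$, because $R_j$ grows geometrically. Put $d_j(x)=\mathbb P(\{B_j>x\}\triangle\{B_j^->x\})$. Since $\int_0^1d_j(x)\,dx=\mathbb E|B_j-B_j^-|$, we have $\sum_jd_j(x)<\infty$ for almost every $x\in(0,1)$.

**Step 3: Almost sure convergence of $B_j$.** Fix such an $x$. For $J\le J'$, let $E=\bigcup_{j=J}^{J'}\{B_j>x\}$, and define $E^-$ in the same way from the $B_j^-$. Then

$$\mathbb P(E)\{1-\mathbb P(E)\}=\operatorname{Cov}(I_E,I_{E^-})+\operatorname{Cov}(I_E,I_E-I_{E^-})\le\alpha(L_J)+\sum_{j\ge J}d_j(x)=:\eta_J,$$

and $\eta_J\to0$. Take $J$ so large that $\eta_J<3/16$ and that $\mathbb P(B_j>x)\le\mathbb EG_j/x<1/4$ for all $j\ge J$.

As $J'$ increases from $J$, the probability $\mathbb P(E)$ starts below $1/4$ and grows in steps smaller than $1/4$. The last display prevents it from entering $[1/4,1/2]$. It therefore stays below $1/4$, and so $\mathbb P(E)\le4\eta_J/3$ for all $J'$.

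Letting $J'\to\infty$ and then $J\to\infty$ gives $\limsup_jB_j\le x$ almost surely. Since $x$ can be taken arbitrarily small, $B_j\to0$ almost surely.

**Step 4: Return to the full sample.** Write $S_nF=n^{-1}\sum_{t=0}^{n-1}F\circ T^t$. A time shift by $s$ changes $S_nF$ by at most $s/n$ when $0\le F\le1$. It changes $P_nv$ by at most $2s/n$ in $\ell^1$. Averaging over the shifts that define $f_{j,v}$, $G_j$ and $B_j$, we find for $n\in I_j$ and $v\in\mathcal V_n$ that

$$\tfrac12\|P_nv-Pv\|_1\le S_nf_{j,v}+\frac{\ell_j}n\le S_nG_j+\frac{\ell_j+L_j}n\le S_nB_j+\frac{\ell_j+L_j+2^{R_j}L_j}n.$$

The last fraction is $O(2^{-\kappa s_j})$. For fixed $J$, the ergodic theorem applied to $\sup_{j\ge J}B_j$ now gives

$$\limsup_n\max_{v\in\mathcal V_n}\|P_nv-Pv\|_1\le2\,\mathbb E\sup_{j\ge J}B_j\quad\text{almost surely}.$$

The right side tends to zero as $J\to\infty$, by Step 3 and dominated convergence. ∎

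### Proof of Theorem 5

Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. We build a counterexample to (iii) from independent components, a standard method for constructing mixing sequences. We use the fact that the mixing coefficient of a countable family of independent sequences is at most the sum of their coefficients [23, Theorem 5.1].

**Step 1: A sequence with many repeated values.** Fix $\gamma\in(0,1/2]$, $\lambda>0$, and positive integers $n,M$. Let $p_l=l^{-\gamma}-(l+1)^{-\gamma}$ for $1\le l\le n$, and $p_l=0$ for integers $l>n$. Put $p_*=(n+1)^{-\gamma}$ and

$$\bar p_a=p_*+\sum_{l\ge a}p_l=\min(a,n+1)^{-\gamma}.$$

For a finite nonempty set $S=\{t_1<\dots<t_r\}\subset\mathbb Z$, define

$$\omega(S)=p_*\prod_{i<r}p_{t_{i+1}-t_i},\qquad\Lambda(\{S\})=\lambda p_*\,\omega(S).$$

The measure $\Lambda$ is shift invariant. Since $\sum_lp_l=1-p_*$, the weights $\omega(S)$ sum to one over the sets with a prescribed maximum. The same holds for a prescribed minimum.

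Let $S_-$ have maximum $1-a\le0$, and let $S_+$ have minimum $b\ge1$. Summing over the possible extensions gives

$$\begin{aligned}\Lambda\{S:S\cap(-\infty,0]=S_-\}&=\lambda\bar p_a\,\omega(S_-),\\ \Lambda\{S:S\cap[1,\infty)=S_+\}&=\lambda\bar p_b\,\omega(S_+),\\ \Lambda(\{S_-\cup S_+\})&=\lambda p_{a+b-1}\,\omega(S_-)\omega(S_+).\end{aligned}\tag{A.5}$$

Take a Poisson process of sets with intensity $\Lambda$. Give each point an independent uniform mark $(c^+,c^-)\in\{0,\dots,M-1\}^2$. By (A.5), the number of points whose set contains a given time is Poisson with mean $\lambda$. The expected number whose set meets $\{1,\dots,n\}$ is

$$\lambda\sum_{b=1}^nb^{-\gamma}\le2\lambda n^{1-\gamma}.\tag{A.6}$$

Using independent randomization at each time $t$, let $D_t=(D_t^+,D_t^-)$ be the mark of a uniformly chosen point whose set contains $t$. If there is no such point, let $D_t$ be a fresh uniform mark. Then $(D_t)$ is stationary with uniform marginal law.

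**Step 2: Its mixing coefficients.** The sets meeting both $(-\infty,0]$ and $[1,\infty)$ have mass $\lambda\sum_llp_l<\infty$. Since all sets are finite, the mass of those meeting both $(-\infty,0]$ and $[q,\infty)$ tends to zero as $q\to\infty$. Deleting these points makes $(D_t)_{t\le0}$ and $(D_t)_{t\ge q}$ independent, and it changes the process with probability tending to zero. Hence $(D_t)$ is strongly mixing.

We next show that its lag-one coefficient is at most $\pi\gamma$, whatever $n$, $M$ and $\lambda$ are. In the $L^2$ space of the marked intensity, let $H_-$ consist of the functions of $S\cap(-\infty,0]$ and the mark that vanish when this intersection is empty. Define $H_+$ likewise with $[1,\infty)$.

Take $f\in H_-$ and $g\in H_+$, and fix the mark. Let $f_a$ be the $\omega$-average of $f$ over the sets with maximum $1-a$. Let $g_b$ be the $\omega$-average of $g$ over the sets with minimum $b$. From $p_l\le\gamma l^{-1-\gamma}$ we get

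$$p_{a+b-1}\le\frac{\gamma\sqrt{\bar p_a\bar p_b}}{a+b-1}.$$

Now use (A.5), Hilbert's inequality $\sum_{a,b\ge1}x_ay_b/(a+b-1)\le\pi\|x\|_2\|y\|_2$, and Jensen's inequality:

$$\Big|\int fg\,d\Lambda\Big|=\lambda\Big|\sum_{a,b}p_{a+b-1}f_ag_b\Big|\le\pi\gamma\Big(\lambda\sum_a\bar p_af_a^2\Big)^{1/2}\Big(\lambda\sum_b\bar p_bg_b^2\Big)^{1/2}\le\pi\gamma\,\|f\|_{L^2(\Lambda)}\|g\|_{L^2(\Lambda)}.$$

Averaging over the mark shows that the orthogonal projections $\Pi_\pm$ onto $H_\pm$ satisfy $\rho:=\|\Pi_-\Pi_+\|\le\min(1,\pi\gamma)$.

Square-integrable Poisson functionals satisfy the Fock space identity [24, Chapter 18]

$$\operatorname{Cov}(F,G)=\sum_{r\ge1}\frac1{r!}\langle F_r,G_r\rangle,$$

where $F_r$ is the expectation of the $r$-fold add-one-point difference of $F$. Suppose $F$ depends only on the nonempty parts of the sets in $(-\infty,0]$ and on their marks. Then $F_r\in H_-^{\otimes r}$. Likewise, $G_r\in H_+^{\otimes r}$ if $G$ depends only on the nonempty marked parts in $[1,\infty)$. Hence $|\langle F_r,G_r\rangle|\le\rho^r\|F_r\|\|G_r\|$, and

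$$|\operatorname{Cov}(F,G)|\le\rho\sqrt{\operatorname{Var}F\operatorname{Var}G}.$$

Take $F$ and $G$ to be indicators. The i.i.d. randomization adds nothing to the mixing coefficient, so the bound $\pi\gamma$ follows.

**Step 3: The process.** Put $\gamma_j=2^{-j}$, $n_0=0$ and $K_0=1$. Because (i) fails, we can choose $n_1<n_2<\cdots$ such that

$$M_j:=K_{n_j}/K_{n_{j-1}}\ge\max\{2,\ j^2n_j^{1-\gamma_j}\}.$$

Each $M_j$ is an integer. Take independent sequences $(D_{j,t})_t$ from Step 1, with $(\gamma,\lambda,n,M)=(\gamma_j,j,n_j,M_j)$. Let $(Y_t)$ be i.i.d. uniform signs independent of them, and set

$$X_t=Y_t,\qquad Z_t=\sum_{j\ge1}D_{j,t}^{Y_t}\big/K_{n_j},$$

where the sign $Y_t$ selects the component of $D_{j,t}$.

Given $Y_t$, the digits of $Z_t$ are independent and uniform. So $Z_t$ is uniform on $[0,1)$ and independent of $Y_t$, and $\mathrm{pMDAD}>0$ by (2.2). Also $\alpha(q)\le\sum_j\alpha_j(q)$, where $\alpha_j(q)\le\pi2^{-j}$ and $\alpha_j(q)\to0$ for each $j$. By dominated convergence, the process is strongly mixing.

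**Step 4: The residuals vanish.** Take $n=n_j$. Almost surely, the cell of $Z_t$ determines its $j$th digit. Let $\mathcal D$ be the set of minus-marks of those points of the $j$th Poisson process whose sets meet $\{1,\dots,n\}$. Let $f=-1$ on the cells whose $j$th digit belongs to $\mathcal D$, and $f=1$ on the other cells.

For $1\le t\le n$, the event $Y_t\ne f(Z_t)$ requires that no set of the $j$th process contains $t$, or that the selected plus-mark lies in $\mathcal D$. Given the sets and all minus-marks, each plus-mark is uniform. So (A.6) gives

$$\mathbb P\{Y_t\ne f(Z_t)\}\le e^{-j}+\mathbb E|\mathcal D|/M_j\le e^{-j}+2/j.$$

Since $f$ is constant on cells, $Wf=f$, and therefore $\hat U=(Y-f)-W(Y-f)$. By (A.1),

$$\mathbb E\|\hat U\|_n\le2\,\mathbb E\|Y-f\|_n\le4(e^{-j}+2/j).$$

By (3.1), the estimator is at most $(\pi/2)\|\hat U\|_n^2$. It thus tends to zero in probability along $(n_j)$, and (iii) fails. ∎

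### Proof of Theorem 6

We use a diagonal argument in the spirit of [10, 11]. Suppose that estimators $\hat\vartheta_n$ are consistent on the stated class.

Let $(Y_t)$ be i.i.d. uniform signs. Independently of these and of each other, let $(s_{i,t})_t$, $i\ge1$, be stationary sign-valued chains. At each time, the $i$th chain is replaced by a fresh uniform sign with probability $p_i>0$, and is otherwise unchanged. Set

$$X_t=Y_t,\qquad Z_t=\sum_{i\ge1}3^{-i}(1+Y_ts_{i,t}).$$

The observation $\xi_t$ determines $(Y_t,s_{1,t},s_{2,t},\dots)$, so $(\xi_t)$ is a Markov chain. It is a causal Bernoulli shift, because $s_{i,t}$ is the sign drawn at the last replacement. At a fixed time, $Z_t$ is independent of $Y_t$. Hence $\mathrm{pMDAD}>0$ by (2.2), whatever the $p_i$ are.

We choose the $p_i$ inductively. Suppose $p_1,\dots,p_{j-1}$ are given. For a sign sequence $\sigma=(\sigma_i)_{i\ge j}$, let $\mathbb P_{j,\sigma}$ be the law obtained by freezing $s_{i,t}=\sigma_i$ for all $t$ and all $i\ge j$. This process also belongs to the stated class. Under it, $Y_t$ is determined by the $j$th ternary digit of $Z_t$, so $\mathrm{pMDAD}=0$.

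By consistency and dominated convergence, there is $n_j>n_{j-1}$, with $n_0=0$, such that

$$\int\mathbb P_{j,\sigma}(|\hat\vartheta_{n_j}|>1/j)\,d\sigma\le1/j,$$

where $d\sigma$ is the uniform product measure. Put $p_j=4^{-j}/n_j$.

Consider the process defined by all the $p_i$. The probability that some chain with index $i\ge j$ is refreshed during the first $n_j$ observations is at most $n_j\sum_{i\ge j}p_i\le2^{-j}$. Outside this event, the sample coincides with the one obtained by freezing those chains at their time-one values. The latter sample has the mixture law above. Therefore

$$\mathbb P(|\hat\vartheta_{n_j}|>1/j)\le1/j+2^{-j}.$$

So $\hat\vartheta_{n_j}\to0$ in probability although $\mathrm{pMDAD}>0$, a contradiction. ∎
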